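\documentclass[a4paper,10pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}

\title{Blow-up of Optimally Controlled Flows in Stopped Tracking Problems for the Three-Dimensional Stochastic Navier-Stokes Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Benner and Trautwein stop the tracking functional for the stochastic Navier-Stokes equations when a subcritical norm of the velocity exceeds a level $m$.
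We study the limit $m\to\infty$ in a smooth bounded three-dimensional domain, for distributed $L^2$ controls, a tracking norm weaker than $H^{1/2}$ and a spatially smoothing Lipschitz noise coefficient.
Taking the recent deterministic blow-up theorem with smooth forcing as an input, we construct an adapted control under which the solution starting from $\xi$ blows up almost surely within a given time $h\le 1$, at expected cost at most $C(h^{-1/2}+\|\xi\|_{L^2}^{1/2}h^{-1/4})$.
This bound has the Kolmogorov scaling and involves only the energy of $\xi$.
Suppose now that the noise is additive and nonzero, or linear with an exponentially growing direction excited by $\xi$.
We prove that every nearly optimal flow reaches the level $m$ with a probability bounded below independently of $m$, and that the optimal values do not converge to the infimum over regular flows.
This holds however small the noise and the data are, for every control weight and every constant penalty on stopping.
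Without the penalty, the limit problem has a solution in the weak formulation, and every optimal flow blows up with positive probability.
\end{abstract}

\section{Introduction}

In this paper, we ask whether the stopping time can be removed from optimal control problems for the three-dimensional stochastic Navier-Stokes equations.
The purpose of such problems is to keep a randomly forced flow close to a desired velocity field on a given time interval.
In three dimensions, pathwise unique solutions are available only up to a possible blow-up time, see \cite{BT1,GZ}, and this time depends on the control.

There are three common ways around this difficulty.
One can work with weak solutions and give up uniqueness of the state, see \cite{CG}.
One can replace the quadratic functional of \cite{AT} by one that enforces regularity, as is done for deterministic flows in \cite{CC}.
The third way is due to Benner and Trautwein \cite{BT1,BT2}.
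They keep the quadratic functional and the unique local solution, and they integrate the tracking error up to the time $\tau_m^u$ at which the norm of the velocity in $D(A^\alpha)$ exceeds $m$.
The same device is used for third grade fluids in \cite{TC}.
In these papers the level $m$ is fixed.
It has no physical meaning, so one would like to know that for large $m$ an optimal flow rarely reaches it, and that the stopped problems approximate the tracking problem on the whole interval.
For small data and weak noise, both statements look very plausible.

The background of this question changed in 2026.
OpenAI \cite{OA} constructed a deterministic flow of finite energy that starts from rest and becomes singular under a smooth force, and Lei and Ren \cite{LR} gave a simplified proof.
Singularities produced by rough forces had been constructed in \cite{GG}.
We use the theorem of \cite{OA,LR} exactly as stated in Theorem \ref{input} and do not reprove it.
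It provides one flow and one force.
It does not say whether a singularity can be produced in the presence of noise, which in other forms is known to suppress blow-up \cite{Ag,FL}.
Nor does it say what a singularity costs inside a given rough flow, or whether a minimizer would ever create one.

We answer these questions for distributed controls in $L^2$, for tracking in $D(A^\gamma)$ with $\gamma<\frac14$, and for noise coefficients that are Lipschitz from the energy space into $D(A^\alpha)$ with $\frac38\le\alpha<\frac12$.
This class contains additive noise and the linear multiplicative noise of \cite{BT2}.
It does not contain transport noise or the scalar noise $y\,dw$.
The main contributions are the following.
\begin{itemize}
\item From every initial value $\xi\in D(A^\alpha)$, an adapted control causes blow-up almost surely within time $h\le1$, at expected cost at most $C(h^{-1/2}+\|\xi\|_{L^2}^{1/2}h^{-1/4})$, see Theorem \ref{kill}.
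The second term is the inverse Kolmogorov length for the dissipation rate $\|\xi\|_{L^2}^2/h$.
\item Suppose that the noise is expanding at $\xi$ in the sense of Definition \ref{expanding}.
This holds for every nonzero additive noise, and for linear noise with an exponentially growing direction excited by $\xi$.
Then there is $\varepsilon_0>0$ such that the stopped functionals $J_m$ satisfy
\[
\PP(\tau_m^u<T)+J_m(u)-\inf J_m\ \ge\ \varepsilon_0
\]
for all levels $m\le\infty$ and all admissible controls $u$, see Theorem \ref{main}.
No largeness of the noise or of the data is required.
Hence, the stopped problems do not approximate the problem over regular flows, and no constant penalty on stopping repairs this.
\item Without a penalty, the optimal values in the weak formulation converge to the minimum of the problem stopped at the blow-up time, see Theorem \ref{limit}.
For expanding noise, every optimal flow of that problem blows up with positive probability, see Corollary \ref{gap}.
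\end{itemize}
For small data the effect is caused by the noise, since it disappears when the noise is switched off.

The proof compares two prices.
To create a singularity, we add a small copy of the singular flow to the uncontrolled solution and cancel their interaction by the control.
A product of two fields of finite energy need not be square integrable.
However, if the copy is released at a random time and carried by a random particle of the mollified flow, then incompressibility factorizes the mean square of the interaction.
Averaging along a mollified flow is an idea from Vasseur's regularity theory \cite{Va}.
For velocity tracking, it follows that a state of size $\rho$ can be terminated at a total cost of order $\rho^{4/5}$.
If a fixed fraction of this state lies in a smooth mode, then keeping it alive costs at least a multiple of $\rho$.
It remains to show that a nearly optimal control cannot prevent the noise from producing such a state.
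Here we follow the flow of one noise field, in the spirit of \cite{Do,SV}, and we use a change of measure of the type studied in \cite{Ka}.
From \cite{BT1,BT2} we use only the local existence theory.

In Section 2, we collect the analytic and probabilistic tools.
Section 3 is concerned with the state equation, and Section 4 with the stopped problems and their limit.
The controls that create a singularity are constructed in Section 5.
We estimate the two prices in Section 6 and prove the results on optimal flows in Section 7.

\section{Preliminaries}

\subsection{Functional Background}

Let $\mathcal D\subset\R^3$ be a bounded connected domain with $C^\infty$ boundary.
We write $\mathcal V$ for the smooth divergence free fields with compact support in $\mathcal D$, and $H$ and $V$ for the closures of $\mathcal V$ in $L^2$ and $H^1$.
The norm and inner product of $L^2$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$.
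Elements of $H$ are extended by zero, which gives divergence free fields on $\R^3$.
With the Helmholtz projection $\Pi$ of $\mathcal D$, let $A=-\Pi\Delta$ be the Stokes operator with no-slip condition, and set
\[
\|y\|_\beta=\|A^\beta y\|,\qquad B(y,z)=\Pi(y\cdot\nabla)z,\qquad B(y)=B(y,y).
\]
Throughout the paper, we fix
\[
\alpha\in[\tfrac38,\tfrac12),\qquad \delta=\tfrac54-2\alpha .
\]
We use $\|A^\beta e^{-At}\|_{\mathcal L(H)}\le Ct^{-\beta}$ for $\beta\ge0$ and the estimates
\begin{equation}\label{B1}
\|A^{-\delta}B(y,z)\|\le C\|y\|_\alpha\|z\|_\alpha,\qquad \|B(y)\|\le C\|y\|_{5/8}^2,
\end{equation}
see \cite[Lemma 2.2]{GM}.
The embeddings $D(A^{3/8})\subset L^4$, $V\subset L^6$ and $D(A^{4/5})\subset L^\infty\cap W^{1,3}$ give
\begin{equation}\label{B2}
\|y\|_{L^4}\le C\|y\|_\alpha,\qquad \|B(y,z)\|+\|B(z,y)\|\le C\|\nabla y\|\,\|z\|_{4/5}.
\end{equation}

\subsection{A Singular Deterministic Flow}

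\begin{theorem}[{\cite{OA}, \cite[Corollary 1.3]{LR}}]\label{input}
There exist $r_0>0$, a force $f\in C_c^\infty((0,\infty)\times\R^3)$ and functions $Y,P\in C^\infty([0,1)\times\R^3)$, all vanishing for $|x|\ge r_0$ and for small $t$, such that
\[
\partial_tY+(Y\cdot\nabla)Y+\nabla P=\Delta Y+f,\qquad \operatorname{div}Y=0
\]
and
\[
\sup_{t<1}\|Y(t)\|^2+\int_0^1\|\nabla Y(t)\|^2dt<\infty,\qquad \lim_{t\to1}\|Y(t)\|_{L^\infty}=\infty .
\]
\end{theorem}

For $\ell>0$, we set $Y_\ell(t,x)=\ell^{-1}Y(t/\ell^2,x/\ell)$ and $f_\ell(t,x)=\ell^{-3}f(t/\ell^2,x/\ell)$.
These fields solve the same equations on $[0,\ell^2)$ and vanish for $|x|\ge r_0\ell$.

\begin{lemma}\label{scaling}
The norm $\|Y_\ell(t)\|_{L^4}$ is unbounded as $t\to\ell^2$, and
\begin{equation}\label{Yl}
\sup_{t<\ell^2}\|Y_\ell(t)\|^2+\int_0^{\ell^2}\|\nabla Y_\ell\|^2dt\le C\ell,\qquad \int_0^{\ell^2}\|f_\ell\|^2dt\le C\ell^{-1}.
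\end{equation}
\end{lemma}

\begin{proof}
The bounds follow by a change of variables.
The Duhamel formula on $\R^3$ yields
\[
\|Y(t)\|_{L^\infty}\le C+C\int_0^t(t-s)^{-7/8}\|Y(s)\|_{L^4}\|Y(s)\|_{L^\infty}ds .
\]
If $Y$ were bounded in $L^4$, then the singular Gronwall inequality would bound it in $L^\infty$.
\end{proof}

\subsection{Stochastic Integrals and a Change of Measure}

A stochastic basis is a probability space $(\Omega,\F,\PP)$ with a filtration $(\F_t)_{t\ge0}$ satisfying the usual conditions and with independent real $\F_t$-Brownian motions $(w_k)_{k\in\mathbb N}$.
For a sequence $\Phi=(\Phi_k)$ in $D(A^\alpha)$, let $|\Phi|_\alpha^2=\sum_k\|\Phi_k\|_\alpha^2$.
The noise coefficient is a family $G=(G_k)$ of maps $G_k\colon H\to D(A^\alpha)$ with
\begin{equation}\label{G}
|G(0)|_\alpha<\infty,\qquad |G(y)-G(z)|_\alpha\le C\|y-z\|\quad\text{for all }y,z\in H .
\end{equation}
Expanding the Q-Wiener process, one sees that the linear noise in \cite{BT2} is of this form.
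The next lemma combines the maximal inequality for contraction semigroups with the factorization method, see \cite[Chapters 5 and 6]{DZ}.

\begin{lemma}\label{conv}
Let $\Phi$ be progressively measurable and $\mathcal I(t)=\sum_k\int_0^te^{-A(t-s)}\Phi_k(s)\,dw_k(s)$.
If $\beta\ge\alpha$, $\mu\ge0$ and $r>2$ satisfy $\beta+\mu+\frac1r<\alpha+\frac12$, then
\[
\E\sup_{t\le t_1}\|\mathcal I(t)\|_\alpha^2\le C\,\E\int_0^{t_1}|\Phi|_\alpha^2dt,\qquad
\E\,\|\mathcal I\|_{C^\mu([0,t_1];D(A^\beta))}^r\le C\,\E\int_0^{t_1}|\Phi|_\alpha^rdt,
\]
where $C$ is uniform for bounded $t_1$.
\end{lemma}

The following is an elementary substitute for the reverse H\"older inequality for BMO martingales \cite{Ka}.

\begin{lemma}\label{girsanov}
For every $K>0$, there is $p>0$ with the following property.
Let $b$ be a real progressively measurable process with $\E[\int_S^\infty b^2dt\,|\,\F_S]\le K$ for all stopping times $S$.
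Then there are a stopping time $S^*$ and a probability measure $\QQ$ equivalent to $\PP$ such that
\begin{itemize}
\item[(i)] $w_1(t)-\int_0^{t\wedge S^*}b\,ds$ and $w_k(t)$, $k\ge2$, are independent $\F_t$-Brownian motions under $\QQ$;
\item[(ii)] $\QQ(S^*<\infty)\le\frac14$;
\item[(iii)] every event $E$ with $\QQ(E)\ge\frac12$ satisfies $\PP(E)\ge p$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $S_j=\inf\{t:\int_0^tb^2ds\ge2Kj\}$, and let $\mathcal E_j$ be the stochastic exponential of $\int b\,dw_1$ at time $S_j$.
Choose $n$ with $(1-\frac14e^{-2K})^n\le\frac14$ and set $S^*=S_n$ and $d\QQ=\mathcal E_n\,d\PP$.
Girsanov's theorem gives (i).
Since $\E\,\mathcal E_n^2\le e^{2Kn}$, the Cauchy-Schwarz inequality gives (iii) with $p=\frac14e^{-2Kn}$.

Let $j<n$.
On $\{S_j<\infty\}$, Markov's inequality yields $\PP(S_{j+1}=\infty\,|\,\F_{S_j})\ge\frac12$.
Moreover, $\E[\mathcal E_j/\mathcal E_{j+1}\,|\,\F_{S_j}]\le e^{2K}$.
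By the Cauchy-Schwarz inequality, $\QQ(S_{j+1}=\infty\,|\,\F_{S_j})\ge\frac14e^{-2K}$, and (ii) follows.
\end{proof}

\section{The Stochastic Navier-Stokes Equations}

A control is a progressively measurable $H$-valued process $u$ with $\int_0^\infty\|u\|^2dt<\infty$ almost surely.
We fix a deterministic $\xi\in D(A^\alpha)$, normalize the viscosity to one and consider
\begin{equation}\label{snse}
dy=-[Ay+B(y)-u]\,dt+\sum_kG_k(y)\,dw_k,\qquad y(0)=\xi .
\end{equation}
A local mild solution on a stochastic interval $[0,\sigma)$ is an adapted process with continuous paths in $D(A^\alpha)$ that satisfies the variation of constants formula for (\ref{snse}) on this interval.
For $j\in\mathbb N$, the truncated equation is (\ref{snse}) with $B(\pi_jy)$ in place of $B(y)$, where $\pi_j$ is the radial retraction onto the ball of radius $j$ in $D(A^\alpha)$.

\begin{theorem}[{cf. \cite{BT1}, \cite[Section 3]{BT2}}]\label{local}
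For every control $u$, each truncated equation has a unique global mild solution $y_j$.
There are a stopping time $\tau=\tau^u\in(0,\infty]$ and a local mild solution $y$ on $[0,\tau)$ such that $\sup_{t<\tau}\|y(t)\|_\alpha=\infty$ on $\{\tau<\infty\}$.
Every local mild solution is a restriction of $y$, and $y=y_j$ until the norm of either process exceeds $j$.
\end{theorem}

The cited statements concern finite intervals and controls that are square integrable in expectation.
The form above follows by localization.
We call $\tau^u$ the blow-up time.
Since $\alpha<\frac12$, no control causes blow-up if the term $B$ is omitted.
Thus the singularities below are produced by the nonlinearity.

\begin{lemma}\label{energy}
On $[0,\tau)$, the solution is locally square integrable with values in $V$, and for $\phi\in\mathcal V$ we have
\begin{align}
d\langle y,\phi\rangle&=\big[\langle y,\Delta\phi\rangle+\langle y,(y\cdot\nabla)\phi\rangle+\langle u,\phi\rangle\big]dt+\sum_k\langle G_k(y),\phi\rangle\,dw_k,\label{weak}\\
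d\|y\|^2&=\Big[-2\|\nabla y\|^2+2\langle u,y\rangle+\sum_k\|G_k(y)\|^2\Big]dt+2\sum_k\langle G_k(y),y\rangle\,dw_k.\label{ito}
\end{align}
There is a constant $C_E$, depending only on $\mathcal D$, $\alpha$ and $G$, such that the following holds.
Let $\sigma$ be a bounded stopping time, let $h\in(0,1]$ be $\F_\sigma$-measurable, and put $I=[\sigma,(\sigma+h)\wedge\tau)$.
Then on $\{\sigma<\tau\}$
\begin{equation}\label{en}
\E\Big[\sup_I(1+\|y\|)^2+\int_I\|\nabla y\|^2dt\,\Big|\,\F_\sigma\Big]
\le C_E\Big((1+\|y(\sigma)\|)^2+h\,\E\Big[\int_I\|u\|^2dt\,\Big|\,\F_\sigma\Big]\Big).
\end{equation}
\end{lemma}

\begin{proof}
As long as $\|y\|_\alpha\le j$, the term $B(y)$ is bounded in $V'$ by (\ref{B2}).
Hence, $y$ agrees with the variational solution of the linear Stokes equation with the given force and noise terms.
This gives (\ref{weak}), and (\ref{ito}) follows from \cite[Theorem 4.2.5]{LiR} and $\langle B(y),y\rangle=0$.
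We have $2\int_I|\langle u,y\rangle|dt\le\frac14\sup_I\|y\|^2+4h\int_I\|u\|^2dt$.
The Burkholder-Davis-Gundy and Gronwall inequalities now give (\ref{en}) up to the exit from the level $j$, with a constant independent of $j$.
We let $j\to\infty$.
\end{proof}

Iterating (\ref{en}), we obtain for every $T>0$
\begin{equation}\label{enT}
\E\sup_{t<T\wedge\tau}\|y\|^2+\E\int_0^{T\wedge\tau}\|\nabla y\|^2dt\le C_T\Big(1+\|\xi\|^2+\E\int_0^T\|u\|^2dt\Big).
\end{equation}
Next, we show that a fast exit is expensive.

\begin{lemma}\label{lower}
There are $C,h_0>0$, where $h_0$ depends on $\xi$, such that for all $h\le h_0$ and all controls
\[
\PP\Big(\sup_{t<h\wedge\tau}\|y(t)\|_\alpha\ge h^{-1/4}\Big)\le Ch+Ch^{1/2}\,\E\int_0^h\|u\|^2dt .
\]
\end{lemma}

\begin{proof}
Let $M=ch^{1/4-\alpha}$ with $c\in(0,1)$ and $h\le1$, so that $M<h^{-1/4}$.
Let $\mathcal I$ be the stochastic convolution of $G(y)$, with the integrand set to zero once $\|y\|_\alpha$ has reached $M$.
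If this happens before time $h$, then (\ref{B1}) and $1-\alpha-\delta=\alpha-\frac14$ give
\[
M\le\|\xi\|_\alpha+Ch^{\alpha-1/4}M^2+Ch^{1/2-\alpha}\|u\|_{L^2(0,h;H)}+\sup_{t\le h}\|\mathcal I(t)\|_\alpha .
\]
We fix $c$ such that the second term is at most $M/4$, and $h_0$ such that $M\ge1+4\|\xi\|_\alpha$.
By Lemma \ref{conv}, the last term exceeds $M/4$ with probability at most $Ch$.
Otherwise, the third term is at least $M/4$, so $\int_0^h\|u\|^2dt\ge c'h^{-1/2}$.
Markov's inequality completes the proof.
\end{proof}

\section{The Stopped Control Problem}

We fix $T>0$, $\gamma\in[0,\frac14)$, a desired velocity field $y_d\in L^2(0,T;D(A^\gamma))$, a weight $\kappa>0$ and a penalty $\lambda\ge0$.
A control is admissible if $\E\int_0^T\|u\|^2dt<\infty$.
For $m\in\mathbb N$, let
\[
\tau_m^u=\inf\{t<\tau^u:\|y(t)\|_\alpha>m\}\wedge T,\qquad \tau_\infty^u=\tau^u\wedge T .
\]
For $m\in\mathbb N\cup\{\infty\}$, the cost functional is
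\begin{equation}\label{J}
J_m(u)=\frac12\,\E\int_0^{\tau_m^u}\|y-y_d\|_\gamma^2\,dt+\frac\kappa2\,\E\int_0^T\|u\|^2dt+\lambda\,\PP(\tau_m^u<T).
\end{equation}
It is finite by (\ref{enT}).
We write $\inf J_m$ for its infimum over the admissible controls on the given stochastic basis.

\begin{remark}
For $\kappa=1$, $\lambda=0$ and $m<\infty$, this is the functional of \cite{BT2} with control space $H$ and the identity as control operator.
In three dimensions, the existence theorem for the adjoint equation in \cite[Section 5]{BT2} requires $\frac38<\alpha<\frac12$ and $\gamma<\frac14$, so these parameters are covered here.
In \cite{BT2}, the controls lie in a bounded set.
Since $J_m(0)$ is bounded in $m$, all controls with $J_m(u)\le\inf J_m+1$ lie in one ball.
Restricting the problem to that ball changes neither its value nor these controls.
\end{remark}

We call an admissible control regular if $\tau^u>T$ almost surely.
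The tracking problem on the whole interval has the value
\[
J_{\mathrm{reg}}=\inf\{J_\infty(u):u\text{ is regular}\}.
\]

\begin{lemma}
Regular controls exist, so $J_{\mathrm{reg}}<\infty$.
\end{lemma}

\begin{proof}
Let $y$ solve (\ref{snse}) without the terms $B(y)$ and $u$.
By interpolation between $D(A^{3/8})$ and $D(A^{7/8})$, we have $\int_0^\infty\|e^{-At}\xi\|_{5/8}^4dt\le C\|\xi\|_{3/8}^4$.
Together with Lemma \ref{conv}, this gives $\E\int_0^{T+1}\|y\|_{5/8}^4dt<\infty$.
By (\ref{B1}), the control $u=B(y)\one_{[0,T+1]}$ is admissible, and $y$ is its state on $[0,T+1]$.
\end{proof}

Let $\mathcal J_m$ be the infimum of $J_m$ over all stochastic bases and all admissible controls on them.
This is the weak formulation of the problem.

\begin{theorem}\label{limit}
Let $\lambda=0$.
Then $\mathcal J_m$ increases to $\mathcal J_\infty$ as $m\to\infty$, and the infimum $\mathcal J_\infty$ is attained.
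\end{theorem}

\begin{proof}
Since $\tau_m^u$ increases with $m$, we have $\mathcal J_m\le\mathcal J_{m+1}\le\mathcal J_\infty<\infty$.
Choose bases with Brownian motions $w^m$ and controls $u^m$ such that $J_m(u^m)\le\mathcal J_m+\frac1m$.
Then $\E\int_0^T\|u^m\|^2dt$ is bounded.
Let $U^m(t)=\int_0^tu^mds$, and let $y_j^m$ be the truncated solutions.

For fixed $j$, the term $B(\pi_jy_j^m)$ is bounded in $D(A^{-\delta})$.
We have $\alpha+\delta<1$ and $\alpha<\frac12$.
Thus the mild formulation and Lemma \ref{conv} show that $y_j^m-e^{-A\cdot}\xi$ is bounded in probability in $C^\mu([0,T];D(A^{\alpha+\mu}))$ for some $\mu>0$.
Consequently, the laws of $(w^m,U^m,(y_j^m)_j)$ are tight on
\[
C([0,\infty);\R)^{\mathbb N}\times C([0,T];V')\times C([0,T];D(A^\alpha))^{\mathbb N}.
\]
By Skorokhod's theorem, we may assume that a subsequence converges almost surely to some $(w,U,(y_j)_j)$.
Then $U=\int_0^\cdot u\,ds$ with $\int_0^T\|u\|^2dt\le\liminf\int_0^T\|u^m\|^2dt$.
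Independence of the Brownian increments from the past survives in the limit.
Hence, the augmented filtration of the limit process gives a stochastic basis, on which $u$ has an admissible version.
We test the truncated equations with eigenfunctions of $A$ and pass to the limit, using \cite[Lemma 2.1]{DGT} for the stochastic integrals.
This shows that $y_j$ is the truncated solution for $u$.

Fix a sample point and $t<\tau_\infty^u$.
Then $\sup_{[0,t]}\|y_j\|_\alpha<j$ for some $j$, and the same holds for $y_j^m$ if $m\ge j$ is large.
For these $m$, we have $\tau_m^{u^m}\ge t$, and the states converge to $y$ uniformly on $[0,t]$.
Letting $t\to\tau_\infty^u$ and applying Fatou's lemma, we find $J_\infty(u)\le\lim_m\mathcal J_m$.
\end{proof}

\section{Controls Creating a Singularity}

In this section, the constants depend only on $\mathcal D$, $\alpha$, $G$ and the flow of Theorem \ref{input}, unless indicated otherwise.
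We are given a control $u$ with state $y$, a bounded stopping time $\sigma$, an event $E\in\F_\sigma$ contained in $\{\sigma<\tau^u\}$, and an $\F_\sigma$-measurable duration $h\in(0,1]$.
A modification of $u$ is a control that equals $u$ before $\sigma$ and outside $E$, and that vanishes on $E$ after time $\sigma+h$.
On $E$, we put $\rho=1+\|y(\sigma)\|$.

\subsection{A Single Attempt}

We fix a ball $\mathcal B$ of radius $d$ such that the concentric ball of radius $3d$ lies in $\mathcal D$.
Let $da$ be the normalized Lebesgue measure on $\mathcal A=[0,\frac12]\times\mathcal B$.

\begin{proposition}\label{attempt}
For every $q\in(0,1)$, there are $C_q>0$ and $h_q\in(0,1]$ with the following property.
If $h\le h_q$, then there are modifications $u^a$ of $u$, depending measurably on $a\in\mathcal A$, such that almost surely on $E$
\[
\int_\sigma^{\sigma+h}\|u^a\|^2dt\le C_q\big(h^{-1/2}+\rho^{1/2}h^{-1/4}\big),\qquad
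\int_{\mathcal A}\PP\big(\tau^{u^a}\ge\sigma+h\,\big|\,\F_\sigma\big)\,da\le q .
\]
\end{proposition}

\begin{proof}
We work on $E$ and count time from $\sigma$.
The symbols $\overline\E$ and $\overline\PP$ refer to conditioning on $\F_\sigma$ and averaging over $a$.
Let $z$ be the solution with control zero that starts from $y(\sigma)$, and let $\tau^0$ be its blow-up time.
We set $z(t)=0$ for $t\ge\tau^0$.
This process does not depend on $a$, and by (\ref{en})
\begin{equation}\label{zen}
\overline\E\Big[\sup_{t\le h}\|z\|^2+\int_0^h\|\nabla z\|^2dt\Big]\le C\rho^2 .
\end{equation}
We choose the length $\ell=\frac12\min\{h^{1/2},h^{1/4}\rho^{-1/2}\}$, so that
\begin{equation}\label{ell}
\ell^2\le h/4,\qquad \ell^4\rho^2\le h .
\end{equation}

\emph{Step 1: Construction.}
Let $z_\ell$ be the spatial convolution of $z$ with a standard mollifier of radius $\ell$.
It is divergence free on $\R^3$, and almost surely it is bounded and Lipschitz in space, uniformly on $[0,h]$.
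For $a=(a_1,x)$, set $s=a_1h$ and solve
\[
\dot X(t)=z_\ell(t,X(t)),\qquad X(s)=x .
\]
The process $X$ is adapted, and $x\mapsto X(t)$ preserves the Lebesgue measure of $\R^3$.
On the interval $I=[s,s+\ell^2)\subset[0,\frac34h)$, we define
\[
\widetilde Y(t)=Y_\ell(t-s,\cdot-X(t)),\qquad \widetilde f(t)=f_\ell(t-s,\cdot-X(t)).
\]
The additional noise caused by $\widetilde Y$ is absorbed by the solution of
\[
dZ=-AZ\,dt+\sum_k\big[G_k(z+\Pi\widetilde Y+Z)-G_k(z)\big]dw_k,\qquad Z(s)=0 .
\]
By (\ref{G}) and (\ref{Yl}), this equation has Lipschitz coefficients, and the norm $|\cdot|_\alpha$ of its noise coefficient is at most $C(\ell^{1/2}+\|Z\|)$.
Lemma \ref{conv} with $\beta=\frac45$, $\mu=0$ and $r=16$ and Gronwall's inequality give
\begin{equation}\label{zeta}
\overline\E\,\zeta^2\le C\ell,\qquad\text{where }\zeta=\sup_I\|Z\|_{4/5}.
\end{equation}
On $I$, we put
\[
v=\Pi\big[\widetilde f+((z-\dot X)\cdot\nabla)\widetilde Y+(\widetilde Y\cdot\nabla)z\big]+B(z+\widetilde Y,Z)+B(Z,z+\widetilde Y)+B(Z),
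\]
and before time $s$ we set $\widetilde Y=Z=v=0$.
Take $h_q$ so small that $r_0\ell<d$.
As long as $|X-x|<d$, the field $\widetilde Y$ belongs to $\mathcal V$ and satisfies
\[
\partial_t\widetilde Y+A\widetilde Y+B(\widetilde Y)=\Pi\big[\widetilde f-(\dot X\cdot\nabla)\widetilde Y\big].
\]
If also $t<\tau^0$, then adding the three equations shows that $z+\widetilde Y+Z$ is a local mild solution with control $v$.

\emph{Step 2: The cost.}
By (\ref{B2}) and (\ref{Yl}),
\begin{equation}\label{vcost}
\int_I\|v\|^2dt\le C\big(\ell^{-1}+\mathcal I_1+\zeta^2(\mathcal I_2+\ell)+\ell^2\zeta^4\big),
\end{equation}
where
\[
\mathcal I_1=\int_I\int_{\R^3}\Big(|z-\dot X|^2|\nabla\widetilde Y|^2+|\widetilde Y|^2|\nabla z|^2\Big)dx'dt,\qquad \mathcal I_2=\int_I\|\nabla z\|^2dt .
\]
Fix $s$ and $t=s+t'\in I$, and substitute $x'=X(t)+\eta$ in the inner integral of $\mathcal I_1$.
Since $x\mapsto X(t)$ preserves volume and $\dot X=z_\ell(t,X)$, its integral over $x\in\mathcal B$ is at most
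\[
\int_{|\eta|\le r_0\ell}\Big(\|z(t,\cdot+\eta)-z_\ell(t)\|^2\,|\nabla Y_\ell(t',\eta)|^2+\|\nabla z(t)\|^2\,|Y_\ell(t',\eta)|^2\Big)d\eta .
\]
We have $\|z(\cdot+\eta)-z_\ell\|\le(|\eta|+\ell)\|\nabla z\|$.
Hence, this expression is bounded by
\[
C\,\|\nabla z(s+t')\|^2\,\big(\ell^2\|\nabla Y_\ell(t')\|^2+\|Y_\ell(t')\|^2\big).
\]
We average over $s\in[0,h/2]$ for fixed $t'$, and then we integrate over $t'\in[0,\ell^2)$.
Using (\ref{Yl}), (\ref{zen}) and (\ref{ell}), we obtain
\begin{equation}\label{I12}
\overline\E\,\mathcal I_1\le C\ell^3h^{-1}\rho^2\le C\ell^{-1},\qquad \overline\E\,\mathcal I_2\le C\ell^2h^{-1}\rho^2\le C\ell^{-2}.
\end{equation}
Apply Markov's inequality separately to $\mathcal I_1$, $\mathcal I_2$ and $\zeta^2$.
By (\ref{zeta}), (\ref{vcost}) and (\ref{I12}), there is a constant $C_q'$ with
\begin{equation}\label{bad1}
\overline\PP\Big(\int_I\|v\|^2dt\ge C_q'\ell^{-1}\Big)\le\frac q2 .
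\end{equation}
Volume preservation also gives $\overline\E\int_I|\dot X|dt\le C\ell^2\rho\le Ch^{1/2}$.
For small $h_q$, we thus have
\begin{equation}\label{bad2}
\overline\PP\Big(\sup_I|X-x|\ge d\Big)\le\frac q2 .
\end{equation}

\emph{Step 3: Blow-up.}
Let $\vartheta$ be the minimum of $\tau^0$, of $s+\ell^2$, and of the first time $t\ge s$ at which $\int_s^t\|v\|^2dt'=C_q'\ell^{-1}$ or $|X(t)-x|=d$.
We set $u^a=v$ before $\vartheta$ and $u^a=0$ afterwards.
The cost bound holds with $C_q=2C_q'$.
By Theorem \ref{local}, the state equals $z+\widetilde Y+Z$ on $[0,\vartheta)$.

Outside the events in (\ref{bad1}) and (\ref{bad2}), we have $\vartheta=\tau^0\wedge(s+\ell^2)$.
Since $\tau^0$ does not depend on $s$, the event $\tau^0=s+\ell^2$ is a $\overline\PP$-null set.
The process $Z$ is bounded in $D(A^\alpha)$.
If $\tau^0<s+\ell^2$, then $z$ is unbounded in $D(A^\alpha)$ on $[0,\vartheta)$, while $\widetilde Y$ is bounded.
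If $\tau^0>s+\ell^2$, then $z$ is bounded, while $\widetilde Y$ is unbounded by Lemma \ref{scaling} and (\ref{B2}).
In both cases, the state blows up at time $\vartheta<h$.
\end{proof}

\subsection{Almost Sure Blow-up}

\begin{theorem}\label{kill}
Assume (\ref{G}), and let $u$, $\sigma$, $E$ and $h$ be as above.
There is a modification $\tilde u$ of $u$ on the same stochastic basis such that $\tau^{\tilde u}<\sigma+h$ almost surely on $E$ and
\begin{equation}\label{killcost}
\E\Big[\one_E\int_\sigma^{\sigma+h}\|\tilde u\|^2dt\Big]\le C\,\E\Big[\one_E\big(h^{-1/2}+\|y(\sigma)\|^{1/2}h^{-1/4}\big)\Big].
\end{equation}
In particular, for every $\xi\in D(A^\alpha)$ and every $h\in(0,1]$, there is an admissible control $u$ with
\[
\PP(\tau^u<h)=1,\qquad \E\int_0^\infty\|u\|^2dt\le C\big(h^{-1/2}+\|\xi\|^{1/2}h^{-1/4}\big).
\]
The constant $C$ does not depend on $\xi$.
\end{theorem}

\begin{proof}
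Choose $q\le\frac12$ with $q^{3/4}(2C_E)^{1/4}\le\frac12$, and decrease $h_q$ so that $2C_qh_q^{1/2}\le1$.
Replacing $h$ by $h\wedge h_q$ only changes the constant in (\ref{killcost}), so we assume $h\le h_q$.
For $j\ge0$, let
\[
h_j=2^{-j-1}h,\qquad \sigma_j=\sigma+(1-2^{-j})h .
\]
We first work on $\Omega\times\mathcal A^{\mathbb N_0}$, with independent parameters $a_0,a_1,\dots$
Set $E_0=E$.
Given $E_j$ and the control up to time $\sigma_j$, we apply Proposition \ref{attempt} on $E_j$ at time $\sigma_j$, with duration $h_j$ and parameter $a_j$.
Let $E_{j+1}$ be the part of $E_j$ on which the resulting blow-up time exceeds $\sigma_{j+1}$.
On $E_j$, let $\rho_j$ be one plus the $H$-norm of the state at time $\sigma_j$.
Let $\mathcal G_j$ be generated by $\F_{\sigma_j}$ and $a_0,\dots,a_{j-1}$.
Then
\[
\PP(E_{j+1}\,|\,\mathcal G_j)\le q\,\one_{E_j}.
\]
Hence, almost surely only finitely many attempts are made, and blow-up occurs before $\sigma+h$ on $E$.

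The cost of attempt $j$ is at most $c_j=C_q(h_j^{-1/2}+\rho_j^{1/2}h_j^{-1/4})\one_{E_j}$, and $h_jc_j\le\rho_j^2$ on $E_j$.
Thus (\ref{en}) gives $\E[\rho_{j+1}^2\one_{E_{j+1}}|\,\mathcal G_j]\le2C_E\rho_j^2\one_{E_j}$.
By H\"older's inequality,
\[
\E\big[\rho_{j+1}^{1/2}\one_{E_{j+1}}\,\big|\,\mathcal G_j\big]\le q^{3/4}(2C_E)^{1/4}\rho_j^{1/2}\one_{E_j}\le\tfrac12\rho_j^{1/2}\one_{E_j}.
\]
It follows that
\[
\sum_j\E[c_j\,|\,\F_\sigma]\le C\sum_j2^{-j/2}\big(h^{-1/2}+\rho^{1/2}h^{-1/4}\big)\one_E .
\]
Since $h\le1$, this proves (\ref{killcost}) on the product space.
By Fubini's theorem, almost every fixed sequence $(a_j)$ defines a control on the original basis that causes blow-up before $\sigma+h$ almost surely on $E$.
For some of these sequences, the expected cost does not exceed its average.
\end{proof}

\begin{remark}
For fixed $\xi$ and $h\to0$, the order $h^{-1/2}$ is optimal by Lemma \ref{lower}.
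We do not know whether the dependence on $\|\xi\|$ is optimal.
By (\ref{enT}), the singular flows have bounded energy and finite dissipation.
\end{remark}

\section{The Cost of Stopping and the Cost of Continuing}

From now on, constants may depend on the data of the control problem.
They never depend on $m$, on the control or on the stochastic basis.
We set
\[
\theta=\frac{4-4\gamma}{5-8\gamma}\in\Big[\frac45,1\Big).
\]
Fix $m\in\mathbb N\cup\{\infty\}$ and an admissible control $u$, and write $\tau_m=\tau_m^u$.
The remaining cost is the right continuous version of
\[
R(t)=\E\Big[\int_t^T\Big(\frac12\one_{\{s<\tau_m\}}\|y-y_d\|_\gamma^2+\frac\kappa2\|u\|^2\Big)ds\,\Big|\,\F_t\Big].
\]
Since the controller can always switch to Theorem \ref{kill}, the remaining cost of a nearly optimal control is sublinear in the state, except with small probability.

\begin{lemma}\label{restart}
There is a constant $C_0$ such that, with $\Gamma(y)=C_0(1+\|y\|)^\theta$, the stopping time
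\[
\sigma=\inf\{t<\tau_m:R(t)\ge\Gamma(y(t))\}
\]
satisfies $\PP(\sigma<\infty)\le J_m(u)-\inf J_m$.
\end{lemma}

\begin{proof}
Let $E=\{\sigma<\infty\}$, and on $E$ let $\rho=1+\|y(\sigma)\|$.
By right continuity, $R(\sigma)\ge C_0\rho^\theta$ on $E$.
We apply Theorem \ref{kill} at time $\sigma\wedge T$ with $h=\rho^{-6/(5-8\gamma)}$.
This choice gives
\[
h^{-1/2}\le\rho^{1/2}h^{-1/4}=\rho^2h^{1-2\gamma}=\rho^\theta .
\]
Let $\tilde u$ be the modification and $\tilde y$ its state.
By interpolation, $\|\tilde y\|_\gamma\le\|\tilde y\|^{1-2\gamma}\|\nabla\tilde y\|^{2\gamma}$.
On $E$, the interval $I=[\sigma,\tau^{\tilde u})$ is shorter than $h$, so
\[
\int_I\|\tilde y\|_\gamma^2dt\le h^{1-2\gamma}\Big(\sup_I\|\tilde y\|^2+\int_I\|\nabla\tilde y\|^2dt\Big).
\]
By (\ref{en}) and (\ref{killcost}), the expected cost of $\tilde u$ after $\sigma$ on $E$ is at most $C\,\E[\one_E\rho^\theta]$.
This includes the penalty and the contribution of $y_d$, and $C$ does not depend on $C_0$.
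All other costs of $u$ and $\tilde u$ agree.
Therefore,
\[
\inf J_m\le J_m(\tilde u)\le J_m(u)-(C_0-C)\,\E[\one_E\rho^\theta].
\]
We take $C_0=C+1$.
\end{proof}

In contrast, the cost of keeping a large smooth mode alive is at least linear.

\begin{lemma}\label{continue}
For $\phi\in\mathcal V$ and $t_0\in(0,T]$, there is a constant $C_\phi$ such that every stopping time $S\le t_0/2$ satisfies
\[
|\langle y(S),\phi\rangle|\;\PP(\tau_m\ge t_0\,|\,\F_S)\le C_\phi\,(1+R(S))\quad\text{on }\{S<\tau_m\}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal I=\int_S^{\tau_m}(1+\|y\|^2+\|u\|^2)dt$, so that $\E[\mathcal I\,|\,\F_S]\le C(1+R(S))$.
Let $N^*$ be the supremum over $[S,\tau_m)$ of the modulus of the stochastic integral in (\ref{weak}), started at time $S$.
Its quadratic variation is at most $C\mathcal I$.
By the Burkholder-Davis-Gundy inequality, $\E[N^*|\,\F_S]\le C(1+R(S))$.
For $t\in[S,\tau_m)$, equation (\ref{weak}) gives
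\[
|\langle y(S),\phi\rangle|\le C\|y(t)\|+C\mathcal I+N^* .
\]
On $\{\tau_m\ge t_0\}$, we average over $t\in[t_0/2,t_0)$ and find $|\langle y(S),\phi\rangle|\le C\mathcal I+N^*$.
It remains to take conditional expectations.
\end{proof}

\section{Blow-up of the Optimal Flows}

\subsection{Expanding Noise}

\begin{definition}\label{expanding}
The noise is called expanding at $\xi$ if there are $k\in\mathbb N$ and $\phi\in\mathcal V$ such that the solution of $\eta'=G_k(\eta)$, $\eta(0)=\xi$, in $H$ satisfies
\[
\sup_{s\in\R}\frac{|\langle\eta(s),\phi\rangle|}{(1+\|\eta(s)\|)^\theta}=\infty .
\]
\end{definition}

This condition concerns a single noise component, and it is unchanged if $G$ is multiplied by a nonzero constant.

\begin{lemma}\label{examples}
The noise is expanding at $\xi$ if one of the following holds for some $k$:
\begin{itemize}
\item[(i)] $G_k$ is a nonzero constant;
\item[(ii)] $G_k$ is linear, and its adjoint in $H$ has a complex eigenvector $\psi$ with $\langle\xi,\psi\rangle\ne0$ whose eigenvalue has nonzero real part;
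\item[(iii)] $G_k$ is linear and self adjoint in $H$, and $G_k\xi\ne0$.
\end{itemize}
\end{lemma}

\begin{proof}
In case (i), we have $\eta(s)=\xi+sG_k$, and we choose $\phi$ with $\langle G_k,\phi\rangle\ne0$.
A linear $G_k$ is compact on $H$ by (\ref{G}), so (iii) implies (ii) by the spectral theorem.

In case (ii), the modulus of $\langle\eta(s),\psi\rangle$ grows exponentially in one time direction.
After changing the sign of $G_k$ if necessary, the function $e^{-cs}\|\eta(s)\|$ is unbounded on $[0,\infty)$ for some $c>0$.
For large $j$, let $s_j$ be the first time at which it equals $j$, and let $e_j=\eta(s_j)/\|\eta(s_j)\|$.
Its derivative at $s_j$ is nonnegative, which means $\langle G_ke_j,e_j\rangle\ge c$.
Since $G_k$ is compact, a subsequence of $(e_j)$ converges weakly to some $e\ne0$.
We choose $\phi$ with $\langle e,\phi\rangle\ne0$ and use $\theta<1$.
\end{proof}

For example, the linear noise $\epsilon A^{-\alpha}y\,dw_1$ is expanding at every $\xi\ne0$, for every $\epsilon\ne0$.
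We now come to the main result.

\begin{theorem}\label{main}
Let $\alpha\in[\frac38,\frac12)$ and $\gamma\in[0,\frac14)$, and let the noise satisfy (\ref{G}) and be expanding at $\xi\in D(A^\alpha)$.
For every $t_0\in(0,T]$, there is $\varepsilon_0>0$ such that
\begin{equation}\label{mainineq}
\PP(\tau_m^u<t_0)+J_m(u)-\inf J_m\ge\varepsilon_0
\end{equation}
for every stochastic basis, every $m\in\mathbb N\cup\{\infty\}$ and every admissible control $u$.
\end{theorem}

\begin{proof}
After relabeling, and changing the signs of $w_k$ and $G_k$ if necessary, we may assume that Definition \ref{expanding} holds with $k=1$ and with the supremum over $s>0$.
Let $\Gamma$ and $\sigma$ be as in Lemma \ref{restart}, and $C_\phi$ as in Lemma \ref{continue}.
We choose $s_*>0$ such that
\begin{equation}\label{target}
|\langle z,\phi\rangle|\ge2C_\phi(1+\Gamma(z))\quad\text{whenever }\|z-\eta(s_*)\|\le1 .
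\end{equation}

\emph{Step 1: A tube around the noise curve.}
Let $L_1$ be the Lipschitz constant of $G_1$ on $H$, and set $\mu=2L_1+2$ and $\epsilon=\frac14e^{-\mu s_*}$.
Polynomials with coefficients in $\mathcal V$ are dense in $C^1([-1,s_*];H)$.
Hence, there is such a polynomial $\hat\eta$ with
\[
\|\hat\eta-\eta\|^2\le\epsilon/8,\qquad \|\hat\eta'-G_1(\hat\eta)\|^2\le\epsilon/8\qquad\text{on }[-1,s_*].
\]
For $t<\tau_m$, we define
\[
D(t)=\|y(t)-\hat\eta(w_1(t))\|^2,\qquad \Theta(t)=\epsilon e^{\mu w_1(t)}-D(t).
\]
Then $\Theta(0)\ge\frac78\epsilon$.
Let
\[
S=\sigma\wedge\tau_m\wedge\tfrac{t_0}2\wedge\inf\{t:w_1(t)=s_*\}\wedge\inf\{t<\tau_m:\Theta(t)\le\epsilon/4\}.
\]
On $[0,S)$, we have
\begin{equation}\label{tube}
\epsilon/4+D<\epsilon e^{\mu w_1}\le1/4,\qquad -1<w_1<s_* .
\end{equation}
In particular, $\|y\|$ is bounded by a constant on $[0,S)$.
Since $S\le\sigma$, the same holds for $R$.

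The term $\langle y,\hat\eta(w_1)\rangle$ is a finite sum of products $w_1^i\langle y,\phi_i\rangle$ with $\phi_i\in\mathcal V$.
By (\ref{weak}), (\ref{ito}) and It\^o's formula, we have $d\Theta=g_0\,dt+\sum_{k\ge1}g_k\,dw_k$ on $[0,S)$.
The dissipation enters $g_0$ with a positive sign.
All other terms, except those linear in $u$, are bounded by (\ref{tube}).
Thus
\[
g_0\ge-C_1(1+\|u\|),\qquad \sum_{k\ge1}g_k^2\le C_1
\]
for some constant $C_1$.
Moreover,
\begin{align*}
g_1&=\mu\epsilon e^{\mu w_1}-2\big\langle y-\hat\eta(w_1),\,G_1(y)-\hat\eta'(w_1)\big\rangle\\
&\ge\mu\epsilon e^{\mu w_1}-(2L_1+1)D-\epsilon/8\ \ge\ \epsilon e^{\mu w_1}-\epsilon/8\ \ge\ \epsilon/8 .
\end{align*}

\emph{Step 2: A change of measure.}
Choose $L>1/t_0$ with $\exp(-\epsilon L/(4C_1))\le\frac14$, and put
\[
b=8\epsilon^{-1}(C_1+L)(1+\|u\|)\,\one_{[0,S)} .
\]
Then $g_0+g_1b\ge L$ on $[0,S)$.
For every stopping time $S'$, we have
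\[
\E\Big[\int_{S'}^\infty b^2dt\,\Big|\,\F_{S'}\Big]\le C(1+R(S'))\,\one_{\{S'<S\}}\le K
\]
with a constant $K$.
Let $p$, $S^*$ and $\QQ$ be given by Lemma \ref{girsanov}.
On $\{S^*=\infty\}$, we get
\[
\Theta(t)\ge\tfrac78\epsilon+Lt+N(t)\qquad\text{for }t<S,
\]
where $N$ is a continuous $\QQ$-martingale with $N(0)=0$ and $d\langle N\rangle\le C_1dt$.
The process $\exp(-LN(t)/C_1-L^2t/(2C_1))$ is a $\QQ$-supermartingale.
Hence,
\[
\QQ\big(N(t)\le-\epsilon/4-Lt/2\text{ for some }t\big)\le\tfrac14 .
\]
With $\QQ$-probability at least $\frac12$, we therefore have $\frac58\epsilon+\frac12Lt\le\Theta(t)\le\frac14$ for all $t<S$.
In this case $S<t_0/2$, and if $S<\tau_m$, then $\Theta(S)>\epsilon/4$.
So one of the events
\[
\{\sigma<\infty\},\qquad \{\tau_m<t_0\},\qquad E=\{S<\sigma\wedge\tau_m,\ w_1(S)=s_*\}
\]
occurs.
Lemma \ref{girsanov} (iii) yields
\begin{equation}\label{three}
\PP(\sigma<\infty)+\PP(\tau_m<t_0)+\PP(E)\ge p .
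\end{equation}

\emph{Step 3: Comparison of the two costs.}
The event $E$ belongs to $\F_S$.
On $E$, we have $\|y(S)-\eta(s_*)\|\le\frac12+\sqrt{\epsilon/8}\le1$ and $R(S)<\Gamma(y(S))$.
By Lemma \ref{continue} and (\ref{target}), it follows that $\PP(\tau_m\ge t_0\,|\,\F_S)\le\frac12$ on $E$.
Hence, $\PP(E)\le2\,\PP(\tau_m<t_0)$.
Together with (\ref{three}) and Lemma \ref{restart}, this proves (\ref{mainineq}) with $\varepsilon_0=p/3$.
\end{proof}

\begin{corollary}\label{gap}
Under the assumptions of Theorem \ref{main}, the following holds.
\begin{itemize}
\item[(i)] For every $m\le\infty$, each control with $J_m(u)\le\inf J_m+\varepsilon_0/2$ satisfies $\PP(\tau_m^u<t_0)\ge\varepsilon_0/2$.
\item[(ii)] We have $\limsup_{m\to\infty}\,\inf J_m\le J_{\mathrm{reg}}-\varepsilon_0$.
\item[(iii)] If $\lambda=0$, then $J_\infty$ has a minimizer in the weak formulation, and every minimizer $\overline u$ satisfies $\PP(\tau^{\overline u}<t_0)\ge\varepsilon_0$.
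\end{itemize}
\end{corollary}

\begin{proof}
Claim (i) is immediate from (\ref{mainineq}), and (iii) follows from (i) and Theorem \ref{limit}.
For a regular control $u$, we have $\PP(\tau_m^u<T)\to0$ and $J_m(u)\to J_\infty(u)$ as $m\to\infty$.
Inserting this in (\ref{mainineq}) and taking the infimum over $u$ gives (ii).
\end{proof}

\begin{remark}
(i) Some condition on the noise is necessary.
Let $G=0$, and let $\xi$ and $y_d$ be small.
By (\ref{B1}), all controls in a small ball of $L^2(0,T;H)$ keep $\|y\|_\alpha<1$ on $[0,T]$.
Since $J_m(0)$ is small, all nearly optimal deterministic controls lie in this ball, and they never stop.
\newline
(ii) If $G$ is constant, then $Z=0$ in the proof of Proposition \ref{attempt}, and $v$ is the projection of a field supported in a moving ball of radius $r_0\ell$.
The estimates there bound this field before projection.
For additive noise, Theorems \ref{kill} and \ref{main} therefore hold, with the same proofs, for forces $\Pi(\one_{\mathcal O}u)$ with cost $\|u\|_{L^2(\mathcal O)}^2$, where $\mathcal O\subset\mathcal D$ is any nonempty open set.
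\end{remark}

\subsection{Large Targets and Long Horizons}

The constant $\varepsilon_0$ may be very small.
In the next two regimes, nearly optimal flows stop with probability close to one.

\begin{theorem}\label{regimes}
Assume (\ref{G}), let $m\in\mathbb N\cup\{\infty\}$, and let $u$ satisfy $J_m(u)\le\inf J_m+1$.
\begin{itemize}
\item[(i)] Let $\gamma=0$ and $y_d=\Lambda\psi$ with a fixed unit vector $\psi\in H$.
There are $c,C>0$ such that for all large $\Lambda$ and all $m\ge\Lambda^{1/3}$
\[
c\Lambda^{2/3}\le\inf J_m\le C\Lambda^{2/3},\qquad J_{\mathrm{reg}}\ge c\Lambda^2,\qquad \E\,\tau_m^u\le C\Lambda^{-4/3}.
\]
\item[(ii)] Let $y_d=0$, and let $G$ be constant and nonzero.
Then $\E\,\tau_m^u\le C$ with $C$ independent of $T$ and $m$.
In particular, $\PP(\tau_m^u<T)\ge1-C/T$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Put $h=\Lambda^{-4/3}$.
Theorem \ref{kill} and (\ref{en}) give $\inf J_m\le C(1+\Lambda^2h+h^{-1/2})\le C\Lambda^{2/3}$.
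We have $\Lambda^2\le2\|y-y_d\|^2+2\|y\|^2$.
By (\ref{enT}), every admissible control $v$ thus satisfies
\[
\Lambda^2\,\E\,\tau_m^v\le C(1+J_m(v)).
\]
This proves the bounds for $J_{\mathrm{reg}}$ and $\E\,\tau_m^u$.
Since $m\ge h^{-1/4}$, Lemma \ref{lower} gives
\[
1\le\PP(\tau_m^v\le h)+h^{-1}\E\,\tau_m^v\le C\Lambda^{-2/3}(1+J_m(v)),
\]
which is the lower bound for $\inf J_m$.

(ii) Theorem \ref{kill} with $h=1$ and (\ref{en}) bound $\inf J_m$ independently of $T$.
Choose $\phi\in\mathcal V$ with $g^2=\sum_k\langle G_k,\phi\rangle^2>0$, and let $x=\langle y,\phi\rangle$.
We apply It\^o's formula to $1-\cos x$, using (\ref{weak}), $|\sin x|\le\min\{1,|x|\}$ and $\cos x\ge1-x^2/2$.
The drift is at least $g^2/2-C(\|y\|^2+\|u\|^2)$.
Hence,
\[
\frac{g^2}2\,\E\,\tau_m^u\le2+C\,\E\int_0^{\tau_m^u}\big(\|y\|^2+\|u\|^2\big)dt\le2+CJ_m(u)
\]
for finite $m$, and by monotone convergence also for $m=\infty$.
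\end{proof}

\section{Conclusion}

We studied the removal of the stopping level from tracking problems for the three-dimensional stochastic Navier-Stokes equations with $L^2$ controls and smoothing noise.
Starting from the deterministic theorem of \cite{OA,LR}, we showed that a singularity can be created almost surely, at a cost that is bounded in terms of the energy and the available time.
For tracking in $D(A^\gamma)$ with $\gamma<\frac14$, this is cheaper than continuing from a state with a sufficiently large smooth mode, and an expanding noise produces such states with positive probability.
Under these assumptions, the stopped problems do not approximate the problem over regular flows, and the optimal flows of the unpenalized limit problem are singular with positive probability.

Our results concern controlled flows and do not imply blow-up of the uncontrolled stochastic equation.
Noise coefficients without smoothing and controls with more spatial regularity remain open.
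Our construction would need finer information on the singular flow in those cases than Theorem \ref{input} provides.

\end{document}
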